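# A SHORT PROOF OF THE ORACLE PROPERTY FOR THE PENALIZED QUADRATIC INFERENCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cho and Qu (2013) stated an oracle property for the SCAD-penalized quadratic inference function with $p_n=o(n^{1/4})$ parameters. We give a short proof of a corrected form of their result. A correction is unavoidable: one printed condition contradicts itself, and once it is rescaled, the stated limiting variance is too small by a factor of two. Under their conditions, rescaled, we prove $\sqrt{n/p_n}$-consistency and sparsity of a local minimizer. Under moment, smoothness and eigenvalue conditions on the regression model, used in place of their conditions on the criterion, we prove these two properties and asymptotic normality. The range of $p_n$ is unchanged, and no further restriction is placed on the tuning parameter. All conclusions follow from one linear expansion of the gradient.

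*Key words and phrases:* Correlated data, diverging number of parameters, oracle property, quadratic inference function, SCAD.

## 1. Introduction

Repeated measurements on a subject are correlated, and their joint likelihood is often unavailable. The generalized estimating equation of Liang and Zeger (1986) handles this difficulty through a working correlation matrix. The quadratic inference function (QIF) of Qu, Lindsay, and Li (2000) replaces that matrix by a set of basis matrices and supplies a criterion to minimize. Cho and Qu (2013) added the SCAD penalty and let the number of parameters grow. Their main result says that a local minimizer is consistent, sets the null coefficients to zero, and is asymptotically normal on the others.

Such results are usually proved in one of two ways. Fan and Li (2001) and Fan and Peng (2004), whom Cho and Qu follow, use a separate Taylor expansion for each of the three conclusions. The other approach first studies the estimator restricted to the true model, and then verifies that it solves the full problem. Examples are Kim, Choi, and Oh (2008), Kwon and Kim (2012), Fan, Xue, and Zou (2014), and Gauss and Nagler (2026). The last of these obtains sharper rates than ours for estimating equations that are sums over subjects. The gradient of the QIF is not of that form, because its weight matrix involves all subjects.

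The closest later work on the QIF is Wang, Xue, Qu, and Liang (2014). They treat a more general additive model, work with first and second derivatives of the QIF, and obtain normality with $o(n^{1/5})$ linear covariates. Dumitrescu, Qian, and Rao (2021) treat survey data in fixed dimension. Chang, Chen, and Chen (2015) study the related penalized generalized empirical likelihood.

In this paper, we expand the gradient once and minimize the penalized criterion once, over a deterministic ball. Comparing the minimum with the value at the center gives the rate. The first-order condition then gives both sparsity and normality. We construct no restricted estimator, check no second-order condition, and never expand the penalty. Under the model conditions, the expansion comes from a single Cauchy–Schwarz bound, and the QIF is differentiated only once.

The ingredients have precedents. Comparing the gradient with the slope of the penalty is due to Fan and Li (2001). Absorbing the penalty into the curvature of the loss is familiar from Loh and Wainwright (2015). The gradient formula is that of the continuous updating estimator (Donald and Newey (2000)), and bounds through the largest covariate and a Gram matrix are standard, as in Wang (2011). Our contribution is the short route through these ideas.

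We do not prove the statement exactly as printed, since it is vacuous as it stands and false after rescaling. Our normality result also uses a model condition, (G) below, that Cho and Qu do not state. It replaces a premise of their proof, that the gradient is a sum of independent terms.

Section 2 sets up the QIF, and Section 3 states the conditions and theorems. Section 4 gives three examples that explain the corrections, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Quadratic Inference Function for Correlated Data

For each $n$, let $(X_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed. Here $y_i\in\mathbf R^m$, the matrix $X_i$ is $m\times p$, the cluster size $m$ is fixed, and $p=p_n$. The marginal model is $E(y_i|X_i)=\mu(X_i\beta^*)$, with the inverse link $\mu$ applied componentwise.

Fix basis matrices $M_0=I_m,M_1,\ldots,M_k$. For a linear predictor $\eta\in\mathbf R^m$, let $A(\eta)$ be the diagonal matrix of marginal variances, and let $h_i(\eta)$ stack the vectors
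$$
\mathrm{diag}\{\mu'(\eta)\}A(\eta)^{-1/2}M_lA(\eta)^{-1/2}\{y_i-\mu(\eta)\},\qquad l=0,\ldots,k.
$$
With $Z_i=I_{k+1}\otimes X_i$, the extended score and its Jacobian are
$$
g_i(\beta)=Z_i^Th_i(X_i\beta),\qquad \dot g_i(\beta)=Z_i^T\dot h_i(X_i\beta)X_i. \tag{2.1}
$$
The model gives $Eg_i(\beta^*)=0$. Write $\bar g_n$, $\bar G_n$ and $\bar C_n$ for the sample averages of $g_i$, $\dot g_i$ and $g_ig_i^T$. The QIF is
$$
Q_n(\beta)=n\,\bar g_n(\beta)^T\bar C_n(\beta)^{-1}\bar g_n(\beta).
$$
The corresponding population matrices are
$$
G_*=E\dot g_i(\beta^*),\qquad C_*=E\{g_i(\beta^*)g_i(\beta^*)^T\},\qquad J_n=G_*^TC_*^{-1}G_*.
$$
We use $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

## 3. Penalized Estimation and Theory

The penalized criterion is
$$
S_n(\beta)=Q_n(\beta)+n\sum_{j=1}^pP_{\lambda_n}(|\beta_j|),
$$
where the SCAD penalty is given, for a fixed $a>2$, by
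$$
P_\lambda(0)=0,\qquad P_\lambda'(\theta)=\min\Big\{\lambda,\frac{(a\lambda-\theta)_+}{a-1}\Big\}\quad(\theta>0).
$$
It is nonnegative and $\lambda$-Lipschitz, has slope $\lambda$ on $(0,\lambda]$, and is constant on $[a\lambda,\infty)$.

Suppose the nonzero coordinates of $\beta^*$ are the first $q=q_n$. A subscript $s$ denotes the first $q$ coordinates of a vector or the leading $q\times q$ block of a matrix, and $s^c$ denotes the remaining coordinates. The following conditions are required for all large $n$, with positive constants that do not depend on $n$.

(A) $E\nabla Q_n(\beta^*)=0$, and each entry of $\nabla Q_n(\beta^*)$ and $\nabla^2Q_n(\beta^*)$ has variance at most $K_1n$. The eigenvalues of $D_n=E\{n^{-1}\nabla^2Q_n(\beta^*)\}$ lie in $[K_2,K_3]$.

(B) On an open set containing $\{\|\beta-\beta^*\|\le n^{-1/4}\}$, the third partial derivatives of $Q_n$ are continuous and bounded in absolute value by $nM$, where $EM^2\le K_4$.

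(C) $\min_{j\le q}|\beta_j^*|/\lambda_n\to\infty$.

These are the conditions of Cho and Qu with the factors of $n$ restored. Their printed (A) requires $E(\partial^2Q_n/\partial\beta_j\partial\beta_l)^2<K_1$. This bounds the diagonal of $D_n$ by $K_1^{1/2}/n$, which contradicts the lower bound $K_2$. The variance bounds in our (A) are those used in the proofs of their Lemmas 3 and 4. Their printed (B) has $M$ in place of $nM$, so ours is weaker.

Their conditions (D)–(F) concern the penalty and hold automatically for SCAD under (C). Likewise, the terms $a_n$, $\mathbf b_n$ and $\mathbf\Sigma_{\lambda_n}$ in their theorems consist of derivatives of the penalty at the nonzero coefficients. They are exactly zero for large $n$, so we omit them.

The next condition is an alternative to (A) and (B), stated in terms of the model.

(G) There is $w_i=w(X_i,y_i)\ge1$ such that, on $\{\|\eta-X_i\beta^*\|\le1\}$, the function $h_i$ is twice continuously differentiable, and it and its first two derivatives have norm at most $w_i$. Moreover,
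$$
E\|X_i\|_F^8\le Kp^4,\qquad E(w_i^4\|X_i\|_F^4)\le Kp^2,\qquad \|E(w_i^2X_i^TX_i)\|\le K,
$$
and the eigenvalues of $C_*$ and $J_n$ are at least $1/K$.

The first two moment bounds hold when the entries of $X_i$ have bounded eighth moments and $E(w_i^4|X_i)$ is bounded. In a logistic model with bounded linear predictors, $w_i$ can be a constant.

**Theorem 1.** *Suppose that $p=o(n^{1/4})$, that* (C) *holds, and that either* (A)–(B) *or* (G) *holds. Then there is an estimator $\hat\beta$ that is a local minimizer of $S_n$ with probability tending to 1 and satisfies $\|\hat\beta-\beta^*\|=O_p(\sqrt{p/n})$.*

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\sqrt{n/p}\,\lambda_n\to\infty$. Let $\hat\beta$ be any estimator with the two properties in Theorem 1.*

(1) (*Sparsity*) *$P(\hat\beta_{s^c}=0)\to1$.*

(2) (*Asymptotic normality*) *Let $B_n$ be nonrandom $d\times q$ matrices, with $d$ fixed and $B_nB_n^T\to F$. If* (G) *holds, then*
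$$
\sqrt n\,B_nJ_s^{1/2}(\hat\beta_s-\beta_s^*)\xrightarrow{d}N(0,F).
$$
*If* (A) *and* (B) *hold as well as* (G), *then $\|D_n-2J_n\|\to0$ and*
$$
\sqrt n\,B_nD_s^{1/2}(\hat\beta_s-\beta_s^*)\xrightarrow{d}N(0,2F). \tag{3.1}
$$

Formula (3.1) is the limit stated by Cho and Qu, with $2F$ in place of $F$. The factor arises because $Q_n$ behaves like minus twice a log-likelihood. Their assumption $\lambda_n\to0$ is not needed.

## 4. Examples

### 4.1. The factor of two

Take $m=p=1$, $k=0$, $X_i=1$, the identity link, $y_i\sim N(1,1)$ and $\lambda_n=n^{-1/4}$. With $\hat\sigma^2=n^{-1}\sum_i(y_i-\bar y)^2$,
$$
Q_n(\beta)=n\,\phi\{(\bar y-\beta)/\hat\sigma\},\qquad \phi(x)=x^2/(1+x^2).
$$
The function $\phi'$ is odd, $|\phi'(x)|\le2|x|$, $\phi''(x)=2+O(x^2)$, and $\phi'''$ is bounded. Also, $n\hat\sigma^2\sim\chi^2_{n-1}$ is independent of $\bar y$. Hence (A)–(C) hold and $D_n\to2$.

The consistent local minimizer is $\bar y$, and $\sqrt nD_n^{1/2}(\bar y-1)\to N(0,2)$ in distribution. With $B_n=1$, the printed limit would be $N(0,1)$.

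### 4.2. A model satisfying (G)

Let $y_i=X_i\beta^*+\varepsilon_i$ and $A(\eta)=I_m$. Let the entries of $X_i$ be independent draws from a fixed law with mean 0, variance 1 and finite eighth moment. Let $\varepsilon_i$ be independent of $X_i$, with a fixed centered law, finite fourth moments and positive definite covariance $\Sigma$. A multiple of $1+\|\varepsilon_i\|$ serves as $w_i$.

If the $M_l$ are linearly independent, then $\Gamma=\{\mathrm{tr}(M_l\Sigma M_{l'}^T)\}_{l,l'}$ is positive definite. With $\tau=(\mathrm{tr}\,M_l)_l\ne0$, we have $C_*=\Gamma\otimes I_p$ and $J_n=(\tau^T\Gamma^{-1}\tau)I_p$. Thus (G) holds for every sequence $p_n$.

### 4.3. The limits of conditions (A) and (B)

Display (A.5) of Cho and Qu treats $O_p(p^5/n^2)$ as $o_p(1/n)$, which requires $p=o(n^{1/5})$. This gap cannot be closed using only (A), (B) and normality of the gradient.

Let $p^5/n\to\infty$, $p^4/n\to0$ and $\lambda_n=n^{-1/4}$, and let $\beta^*=e$, the vector of ones. Take $U\sim N(0,2I_p/n)$ and $z=\mathrm{sign}(U)$. With $\delta=\beta-\beta^*$, replace $n^{-1}Q_n$ by
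$$
U^T\delta+\tfrac12\|\delta\|^2+(e^T\delta)(z^T\delta)^2.
$$
This criterion is not a QIF, but it satisfies (A) and (B) with $D_n=I_p$ and $M=6$, and its gradient at $\beta^*$ is exactly normal. By the argument in the Appendix, its $\sqrt{n/p}$-consistent local minimizer satisfies, with probability tending to 1,
$$
U+\hat\delta+v^2e+2uvz=0,\qquad u=e^T\hat\delta,\quad v=z^T\hat\delta.
$$
Here $u$ and $v$ are $O_p(p/\sqrt n)$, and $e^Tz=O_p(\sqrt p)$. Multiplying by $z^T$ gives $v=-\sum_j|U_j|+O_p(p^3/n)$, so $|v|$ has exact order $p/\sqrt n$. Multiplying by $e^T$ gives
$$
\sqrt{n/p}\;e^T\hat\delta=-\sqrt{np}\,v^2+O_p(1)\longrightarrow-\infty
$$
in probability. Normality therefore fails for $B_n=e^T/\sqrt p$. Reaching $p=o(n^{1/4})$ requires more information about the criterion, and (G) supplies it.

## 5. Discussion

Consistency and sparsity hold under the rescaled conditions of Cho and Qu with nothing added. Normality holds over their full range of $p$ under (G). Whether (A)–(C) and the tuning condition alone imply normality for an actual QIF is not settled here. The remark at the end of the Appendix gives what follows if the independence premise of their proof is granted. As in their proof, the results concern local minimizers near $\beta^*$, and not the global minimizer.

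If the covariates are uniformly bounded, the proof under (G) applies verbatim with $c_n=p^{1/2}$ below. Consistency and sparsity then hold for $p=o(n^{1/2})$, and the first limit in Theorem 2(2) holds for $p=o(n^{1/3})$.

## Appendix: Proofs of the Lemma and Theorems

Put $\alpha_n=\sqrt{p/n}$, $\delta=\beta-\beta^*$ and $r=\alpha_n+\|\delta\|$. Define $c_n$, $U_n$ and $H_n$ according to the conditions assumed.

| Conditions | $c_n$ | $U_n$ | $H_n$ |
|---|---|---|---|
| (A)–(B) | $p^{3/2}$ | $n^{-1}\nabla Q_n(\beta^*)$ | $D_n$ |
| (G) | $p^{1/2}n^{1/8}$ | $2G_*^TC_*^{-1}\bar g_n(\beta^*)$ | $2J_n$ |

In both cases $c_n\ge\sqrt p$ and, as $p=o(n^{1/4})$, $c_n\alpha_n\to0$. Let $\mathcal B_n$ be the closed ball about $\beta^*$ of radius $\rho_n=(\alpha_n/c_n)^{1/2}\le n^{-1/4}$. Then
$$
\alpha_n=o(\rho_n),\qquad c_n\rho_n\to0,\qquad c_n\rho_n^2=\alpha_n.
$$
All $O_p$ terms are uniform on $\mathcal B_n$. For example, $O_p(c_nr^2)$ denotes a term whose norm, divided by $c_nr^2$, has an $O_p(1)$ supremum over $\mathcal B_n$.

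**Lemma 1.** *Let $p=o(n^{1/4})$. In either case, $\|U_n\|=O_p(\alpha_n)$ and the eigenvalues of $H_n$ lie in a fixed interval $[\kappa,1/\kappa]$ with $\kappa>0$. With probability tending to 1, $Q_n$ is continuously differentiable on $\mathcal B_n$, and*
$$
n^{-1}\nabla Q_n(\beta)=U_n+H_n\delta+O_p(c_nr^2). \tag{A.1}
$$

**Proof under (A)–(B).** Summing variances gives $\|U_n\|=O_p(\alpha_n)$ and $\|n^{-1}\nabla^2Q_n(\beta^*)-D_n\|_F=O_p(\sqrt p\,\alpha_n)$. In the first-order Taylor expansion of $n^{-1}\nabla Q_n$, each coordinate of the remainder is at most $Mp\|\delta\|^2/2$ in absolute value. The error in (A.1) thus has norm at most $O_p(\sqrt p\,\alpha_n\|\delta\|)+Mp^{3/2}\|\delta\|^2/2$.

**Proof under (G).** Let $\Omega=n^{-1}\sum_iw_i^2X_i^TX_i$ and $x_n=\max_i\|X_i\|$. The three averages $\Omega$, $\bar G_n(\beta^*)$ and $\bar C_n(\beta^*)$ have summands of Frobenius norm at most $w_i^2\|X_i\|_F^2$. By Chebyshev's inequality, each is within $O_p(p/\sqrt n)=O_p(c_n\alpha_n)$ of its mean. In particular, $\|\Omega\|=O_p(1)$. Also $\|\bar g_n(\beta^*)\|=O_p(\alpha_n)$, since $g_i(\beta^*)$ is centered and $E\|g_i(\beta^*)\|^2=O(p)$.

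A union bound gives $P(x_n>Lc_n)\le K/L^8$, so $x_n=O_p(c_n)$. We may therefore work on the event $x_n\rho_n<1$, where the bounds on $h_i$ apply throughout $\mathcal B_n$.

For any matrices $N_i$ with $\|N_i\|\le\theta w_i^2$, and any unit vectors $u$ and $v$, the Cauchy–Schwarz inequality gives
$$
\Big|\frac1n\sum_iu^TZ_i^TN_iX_iv\Big|\le\frac\theta n\sum_iw_i^2\|Z_iu\|\,\|X_iv\|\le\theta\|\Omega\|. \tag{A.2}
$$
The same holds with $Z_i$ in place of $X_i$. With expectations in place of averages, it gives $\|G_*\|\le K$. The claims about $U_n$ and $H_n$ follow.

Apply (A.2) with $N_i$ equal to the increment of $\dot h_i$, and then of $h_ih_i^T$, from $X_i\beta^*$ to $X_i\beta$. In both cases we can take $\theta=2x_n\|\delta\|$. Hence
$$
\bar G_n(\beta)=G_*+O_p(c_nr),\qquad \bar C_n(\beta)=C_*+O_p(c_nr).
$$
Since $c_nr\to0$ uniformly, $\bar C_n(\beta)$ is invertible on $\mathcal B_n$ with probability tending to 1, and its inverse is $C_*^{-1}+O_p(c_nr)$. Integrating $\bar G_n$ along the segment from $\beta^*$ to $\beta$ gives $\bar g_n(\beta)=\bar g_n(\beta^*)+G_*\delta+O_p(c_nr^2)$. Therefore
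$$
t:=\bar C_n(\beta)^{-1}\bar g_n(\beta)=C_*^{-1}\{\bar g_n(\beta^*)+G_*\delta\}+O_p(c_nr^2)=O_p(r). \tag{A.3}
$$

Now $n^{-1}\partial_jQ_n=2(\partial_j\bar g_n)^Tt-t^T(\partial_j\bar C_n)t$, that is,
$$
n^{-1}\nabla Q_n(\beta)=2\Big\{\bar G_n(\beta)-\frac1n\sum_i(t^Tg_i)\,\dot g_i\Big\}^Tt.
$$
Apply (A.2) once more, with $N_i=(t^Tg_i)\dot h_i$ and $\theta=x_n\|t\|$. It shows that the matrix in braces is $G_*+O_p(c_nr)$. Substituting (A.3) gives (A.1). $\square$

**Proof of Theorem 1.** Let $\hat\beta$ be a measurable minimizer of $S_n$ over the compact set $\mathcal B_n$, and put $\hat\delta=\hat\beta-\beta^*$. Off the event of Lemma 1, define $\hat\beta$ arbitrarily.

On $\mathcal B_n$, the remainder in (A.1) is $O_p(c_n\rho_n^2)=O_p(\alpha_n)$. Integrating (A.1) from $\beta^*$ to $\beta$ therefore gives
$$
n^{-1}\{Q_n(\beta)-Q_n(\beta^*)\}\ge\tfrac12\kappa\|\delta\|^2-T_n\|\delta\|,
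$$
where $T_n=O_p(\alpha_n)$ is nonnegative and does not depend on $\beta$.

Let $\gamma_n=\lambda_n/(\min_{j\le q}|\beta_j^*|-a\lambda_n)$, with $\gamma_n=0$ if $q=0$. By (C), $\gamma_n$ is eventually nonnegative and tends to 0. The $j$th penalty term can fall below its value at $\beta^*$ only if $j\le q$ and $|\beta_j|<a\lambda_n$. In that case $|\delta_j|\ge\lambda_n/\gamma_n$, and the fall is at most $\lambda_n|\delta_j|\le\gamma_n\delta_j^2$. Consequently,
$$
0\ge n^{-1}\{S_n(\hat\beta)-S_n(\beta^*)\}\ge(\tfrac12\kappa-\gamma_n)\|\hat\delta\|^2-T_n\|\hat\delta\|.
$$
Thus $\|\hat\delta\|=O_p(\alpha_n)=o_p(\rho_n)$. With probability tending to 1, $\hat\beta$ is interior to $\mathcal B_n$, and so is a local minimizer of $S_n$. $\square$

**Proof of Theorem 2.** By the assumed rate and (A.1), both $\|\hat\delta\|$ and $\|n^{-1}\nabla Q_n(\hat\beta)\|$ are $O_p(\alpha_n)=o_p(\lambda_n)$. Work on the event that $\hat\beta$ is a local minimizer and both norms are less than $\lambda_n$. Whenever $\hat\beta_j\ne0$, the first-order condition gives
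$$
|n^{-1}\partial_jQ_n(\hat\beta)|=P'_{\lambda_n}(|\hat\beta_j|).
$$
If $j>q$, then $|\hat\beta_j|<\lambda_n$, so the right side would equal $\lambda_n$ and exceed the left side. Hence $\hat\beta_j=0$, which proves (1).

If $j\le q$, then (C) gives $|\hat\beta_j|>a\lambda_n$ for large $n$, so the right side is zero. The first $q$ rows of (A.1) now read $0=U_s+H_s\hat\delta_s+O_p(c_n\alpha_n^2)$, or
$$
\sqrt n\,\hat\delta_s=-\sqrt n\,H_s^{-1}U_s+O_p(c_np/\sqrt n). \tag{A.4}
$$

Under (G), $c_np/\sqrt n=(p^4/n)^{3/8}\to0$. Hence
$$
\sqrt n\,B_nJ_s^{1/2}\hat\delta_s=-\frac1{\sqrt n}\sum_i\xi_i+o_p(1),\qquad \xi_i=B_nJ_s^{-1/2}\{G_*^TC_*^{-1}g_i(\beta^*)\}_s.
$$
The $\xi_i$ are independent, identically distributed and centered. Their covariance is $B_nB_n^T\to F$, and $E\|\xi_i\|^4=O(p^2)=o(n)$. For any triangular array with these properties, the Lindeberg–Feller theorem gives $n^{-1/2}\sum_i\xi_i\to N(0,F)$ in distribution (van der Vaart (1998, Proposition 2.27)). This proves the first limit in (2).

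Suppose finally that (A) and (B) also hold, so that both versions of (A.1) are available. Compare their increments from $\delta=0$ to $\delta=\alpha_nv$, over unit vectors $v$. This gives
$$
\|D_n-2J_n\|=O_p\{(p^{3/2}+p^{1/2}n^{1/8})\alpha_n\}=o_p(1).
$$
The left side is nonrandom, so it tends to 0. Then $\tilde B_n=B_nD_s^{1/2}J_s^{-1/2}$ satisfies $\tilde B_n\tilde B_n^T\to2F$, and the first limit applied to $\tilde B_n$ is (3.1). $\square$

**Remark.** The proof of Cho and Qu treats $\{\nabla Q_n(\beta^*)\}_s$ as a sum of $n$ independent, identically distributed, centered vectors with fourth moments $O(p^2)$ and covariance $\sigma^2D_s$, where they take $\sigma^2=1$. Grant this premise for a fixed $\sigma^2$, together with (A)–(C) and $\sqrt{n/p}\,\lambda_n\to\infty$. Then (A.4) and the same central limit theorem give the limit $N(0,\sigma^2F)$ in (3.1), without (G), when $p=o(n^{1/5})$. If (B) holds as they print it, the Taylor remainder in Lemma 1 is smaller by a factor of $n$. One can then take $c_n=p^{1/2}$, and the same limit holds for all $p=o(n^{1/4})$.
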